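\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\law}{\xrightarrow{\mathcal L}}

\title{\textbf{U-statistics with arbitrary square integrable kernels for stationary associated random variables: optimal covariance conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study U-statistics of a stationary associated sequence with Lipschitz joint densities and covariances $\gamma_j$, when the kernel has no continuity, monotonicity or variation property. For bounded kernels of degree two, \citet{GD18b} obtained a variance expansion and a central limit theorem under $\sum_j\gamma_j^{1/21}<\infty$ and conditions on the first projection of the kernel. We prove both conclusions for square integrable kernels of every degree under $\gamma_j=O(j^{-3})$, with no condition on the projection. If their condition on the projection is kept, the central limit theorem holds under $\gamma_j=O(j^{-3/2})$. Neither rate can be relaxed by any factor tending to infinity. The results are applied to three tests of exponentiality.
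\end{abstract}

\section{Introduction}

Many procedures in reliability and survival analysis rest on U-statistics with irregular kernels. The tests of exponentiality of \citet{De83}, \citet{HP72} and \citet{Ah92} are examples. For independent data the irregularity does no harm, since the central limit theorem of \citet{Ho48} asks only for a square integrable kernel. We ask how much positive dependence can be allowed if the kernel is to remain this general. Positive dependence is understood in the following sense, due to \citet{EPW67}.

\begin{definition}
A random vector $Y$ is associated if $\Cov(u(Y),v(Y))\ge0$ for all coordinatewise nondecreasing $u,v$ for which the covariance exists. A sequence is associated if all its finite subvectors are.
\end{definition}

Let $\{X_n,n\ge1\}$ be strictly stationary and associated, and put $\gamma_j=\Cov(X_1,X_{1+j})$. Sample means are asymptotically normal when $\sum_j\gamma_j<\infty$ \citep{Ne80}. Most results for U-statistics restrict the kernel. \citet{DP01,DP02} work with orthogonal expansions and with differentiable kernels. \citet{BZ12} use weighted empirical processes, which under association calls for a covariance decay exponent above $(3+\sqrt{33})/2$. For bounded observations, \citet{GD15} treat kernels of bounded Hardy--Krause variation when $\sum_j\gamma_j^{\delta}<\infty$ for some $\delta<1/6$, and \citet{GD18a} treat differentiable kernels when $\sum_j\gamma_j^{1/3}<\infty$. Measurable kernels can be handled under absolute regularity; see \citet{Yo76} and, recently, \citet{Gi26}. Under strong mixing, \citet{DW10} again impose a continuity condition on the kernel.

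The work closest to ours is \citet{GD18b}, where regularity is required of the joint densities and not of the kernel. Theorem 2.3 there concerns a bounded kernel of degree two and bounded observations with Lipschitz joint densities and integrable characteristic functions. It gives the asymptotic variance and asymptotic normality when $\sum_j\gamma_j^{1/21}<\infty$ and the first projection of the kernel satisfies summability and domination conditions. For degree $k>2$ the exponent $1/21$ becomes $1/(6k+9)$. We know of no later improvement for arbitrary bounded kernels under association.

In this paper we find the optimal covariance rates in that setting. They do not depend on the degree.
\begin{itemize}
\item If $\gamma_j=O(j^{-3/2})$ or $\sum_j\gamma_j^{2/3}<\infty$, every U-statistic with a square integrable kernel is asymptotically equivalent to its linear part. It is then asymptotically normal under the domination condition of \citet{GD18b}.
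\item If $\gamma_j=O(j^{-3})$ or $\sum_j\gamma_j^{1/3}<\infty$, the variance expansion and asymptotic normality both hold with no condition on the projection.
\item Each of these conclusions can fail, even for a continuous kernel, when the corresponding rate is multiplied by a sequence tending to infinity, however slowly.
\end{itemize}
We also remove the assumption on characteristic functions, and we need joint densities only for observations that are far apart in time.

Unless stated otherwise, $\{X_n\}$ is from now on strictly stationary and associated, with values in $[0,1]$ and marginal distribution function $F$. Other ranges are reduced to this one by a strictly increasing change of variable, which preserves association and is absorbed into the kernel. The conditions below then refer to the transformed variables. For bounded observations an affine map suffices.

Section \ref{clt} states the limit theorems, and Section \ref{tests} applies them to tests for ageing. Section \ref{opt} states the optimality result. Section \ref{dis} contains some comments. All proofs are in Section \ref{proofs}, apart from the short one for the tests.

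\section{Central limit theorem for U-statistics based on square integrable kernels}\label{clt}

Fix $k\ge2$. For a tuple of indices $\bi=(i_1,\dots,i_p)$ write $X_\bi=(X_{i_1},\dots,X_{i_p})$. A symmetric Borel function $\rho:[0,1]^k\to\mathbb R$ defines the U-statistic
\[
U_n(\rho)=\binom nk^{-1}\sum_{1\le i_1<\dots<i_k\le n}\rho(X_\bi).
\]
Let $\rho_p(x_1,\dots,x_p)$ be the integral of $\rho$ with respect to $F$ in each of its last $k-p$ arguments, and let $\theta=\rho_0$. The Hoeffding components of $\rho$ are
\[
h^{(p)}(x_1,\dots,x_p)=\sum_{S\subset\{1,\dots,p\}}(-1)^{p-|S|}\rho_{|S|}(x_S),\qquad 0\le p\le k.
\]
Thus $h^{(1)}=\rho_1-\theta$. For $p\ge1$ the function $h^{(p)}$ is \emph{degenerate}: its integral with respect to $F$ in any one argument is zero. Put
\[
\sigma_{1j}=\Cov(\rho_1(X_1),\rho_1(X_{1+j})),\qquad \sigma_U^2=\Var(\rho_1(X_1))+2\sum_{j\ge1}\sigma_{1j}.
\]
The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ of Lebesgue measure on a unit cube.

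\subsection{Central limit theorem}

\begin{definition}
A tuple $\bi$ is $m$-separated if $|i_r-i_s|\ge m$ whenever $r\ne s$.
\end{definition}

\begin{definition}[\citealp{Ne84}]
For real functions on a product of intervals, $u\ll\tilde u$ means that both $\tilde u+u$ and $\tilde u-u$ are coordinatewise nondecreasing.
\end{definition}

We use the following conditions.
\begin{itemize}
\item[(L)] There are an integer $m\ge1$ and $L<\infty$ such that, for every $m$-separated $\bi$ of length $2k$, the vector $X_\bi$ has a density $f_\bi$ with
\[
|f_\bi(x)-f_\bi(y)|\le L\sum_s|x_s-y_s|,\qquad x,y\in[0,1]^{2k}.
\]
\item[(K)] $\|\rho\|<\infty$ and $\sup_{i_1<\dots<i_k}E\rho(X_\bi)^2<\infty$.
\item[(C$_a$)] There is $A<\infty$ such that $\#\{j\ge1:\gamma_j>t\}\le At^{-1/a}$ for all $t>0$.
\end{itemize}
Every bounded kernel satisfies (K). If (L) holds with $m=1$, then (K) reduces to $\|\rho\|<\infty$. Condition (C$_a$) says that the $r$th largest covariance is $O(r^{-a})$. It holds if $\gamma_j=O(j^{-a})$, and also if $\sum_j\gamma_j^{1/a}<\infty$. For $a>1$ it implies $\sum_j\gamma_j<\infty$. Below, $N(0,0)$ is the point mass at zero.

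\begin{theorem}\label{thmA}
Assume {\rm(L)}, {\rm(K)} and {\rm(C$_{3/2}$)}. Then
\begin{equation}\label{linear}
\sqrt n\,(U_n(\rho)-\theta)-\frac k{\sqrt n}\sum_{i=1}^nh^{(1)}(X_i)\longrightarrow0
\end{equation}
in probability. Suppose in addition that there is a function $\tilde\rho_1$ with
\begin{equation}\label{dom}
\rho_1\ll\tilde\rho_1,\qquad\sum_{j\ge1}\Cov(\tilde\rho_1(X_1),\tilde\rho_1(X_j))<\infty,
\end{equation}
as is the case when $\rho_1$ is Lipschitz. Then $\sum_j|\sigma_{1j}|<\infty$ and
\begin{equation}\label{normal}
\sqrt n\,(U_n(\rho)-\theta)\law N(0,k^2\sigma_U^2).
\end{equation}
\end{theorem}

\begin{theorem}\label{thmB}
Assume {\rm(L)}, {\rm(K)} and {\rm(C$_3$)}. Then $\sum_j|\sigma_{1j}|<\infty$, the convergence \eqref{linear} holds in $L^2$,
\begin{equation}\label{variance}
\Var(U_n(\rho))=\frac{k^2\sigma_U^2}{n}+o\Big(\frac1n\Big),
\end{equation}
and \eqref{normal} holds. Condition \eqref{dom} is not required.
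\end{theorem}

\begin{remark}
The density assumptions of \citet{GD18b} give (L) with $m=1$ after an affine change of variable. Here we read their Lipschitz constant as independent of the indices, which is how it is used in their proof. Their covariance condition implies (C$_3$). Hence Theorem \ref{thmB} contains their Theorem 2.3 and the extension to degree $k$ in their Remark 2.4.
\end{remark}

\begin{remark}\label{remNewman}
Suppose that the densities of $(X_1,X_{1+j})$, $j\ge m$, are also of class $C^2$ on $[0,1]^2$, with mixed derivatives bounded uniformly in $j$. Then Theorem \ref{thmA} holds with (C$_{3/2}$) replaced by Newman's condition $\sum_j\gamma_j<\infty$. This is proved together with Theorem \ref{thmA}.
\end{remark}

\begin{remark}
Some condition on the joint laws is unavoidable, as an example of the type given by \citet{Aa96} shows. Let $X_i=\sum_{r\ge1}2^{-r}\varepsilon_{i+r}$ with independent fair bits $\varepsilon_r$. This sequence is associated and its covariances decay geometrically. Let $\rho(x,y)$ be the indicator that one of $x,y$ is an iterate of the other under doubling modulo one. Then $\theta=0$, while $U_n(\rho)=1$ almost surely.
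\end{remark}

\section{Tests for ageing}\label{tests}

In this section the $X_n$ are lifetimes in $(0,\infty)$, and the null hypothesis is
\[
H_0:\ F(x)=1-e^{-x/\mu}\quad\text{for some }\mu>0.
\]
We consider the tests of \citet{De83} against increasing failure rate average (with a parameter $0<b<1$), of \citet{HP72} against new better than used, and of \citet{Ah92} against decreasing mean residual life. In each case $\rho$ is the average, over permutations of the arguments, of the function in the second column below. The last two columns are computed under $H_0$, with $t=x/\mu$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Test & Unsymmetrized kernel & $\theta$ & $\rho_1(x)$\\ \hline
Deshpande & $1\{x_1>bx_2\}$ & $1/(1+b)$ & $(1+e^{-bt}-e^{-t/b})/2$\\
Hollander--Proschan & $1\{x_1>x_2+x_3\}$ & $1/4$ & $(1-te^{-t})/3$\\
Ahmad & $(3x_1-x_2)1\{x_2>x_1\}$ & $0$ & $\mu(3-t-4e^{-t})/2$\\ \hline
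\end{tabular}
\end{center}

\begin{theorem}
Let $\{X_n\}$ be stationary and associated, and let $H_0$ hold. Suppose that $\{F(X_n)\}$ satisfies {\rm(L)} for the degree $k$ of the chosen test, and that the covariances of $\{X_n\}$ satisfy {\rm(C$_{3/2}$)}. Then \eqref{normal} holds for that test.
\end{theorem}

\begin{proof}
Since $F(x)\ll x/\mu$, Lemma \ref{newman}(a) shows that $\{F(X_n)\}$ satisfies (C$_{3/2}$). Each kernel grows at most linearly, so its composition with $F^{-1}$ in every argument satisfies (K). Theorem \ref{thmA} gives \eqref{linear}. Each $\rho_1$ in the table is Lipschitz on $(0,\infty)$, so Lemma \ref{newman}(b), applied to $\{X_n\}$, gives \eqref{normal}.
\end{proof}

\emph{Rejection criteria.} If $\sigma_U>0$ and $\hat\sigma_U$ is a consistent estimator of it, then $\sqrt n(U_n(\rho)-\theta)/(k\hat\sigma_U)$ is asymptotically standard normal under $H_0$. The first and third tests reject in the upper tail, and the second in the lower tail.

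\begin{remark}
The corresponding theorems of \citet{GD18b} assume bounded observations, and so do not cover an exactly exponential marginal. The moving minima simulated in that paper have ties, and hence no joint densities at neighbouring times. For them $\{F(X_n)\}$ does satisfy (L), because well separated observations are independent.
\end{remark}

\section{Optimality of the covariance conditions}\label{opt}

Call a stationary associated sequence in $[0,1]$ \emph{regular} if, for every $d$ and all distinct $i_1,\dots,i_d$, the vector $X_\bi$ has an integrable characteristic function and a density that is Lipschitz on all of $\mathbb R^d$, with a constant depending only on $d$. A regular sequence satisfies (L), and also all the assumptions of \citet{GD18b} on densities and characteristic functions.

\begin{theorem}\label{thmC}
Let $k\ge2$, and let $\lambda_j>0$ tend to infinity. For each of the following statements there are a regular sequence and a continuous symmetric kernel of degree $k$ for which it holds.
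\begin{itemize}
\item[(a)] We have $\gamma_j\le\lambda_jj^{-3/2}$ for all $j\ge1$, the projection $\rho_1$ is affine, \eqref{dom} holds and $\sigma_U>0$. However, $\sqrt n(U_n(\rho)-\theta)$ is not tight, and no deterministic centring and scaling of $U_n(\rho)$ converges in law to $N(0,1)$.
\item[(b)] We have $\gamma_j\le\lambda_jj^{-3}$ for all $j\ge1$. However, $\sqrt n(U_n(\rho)-\theta)$ is not tight, and no deterministic centring and scaling of $U_n(\rho)$ converges in law to $N(0,1)$.
\item[(c)] We have $\gamma_j\le\lambda_jj^{-3}$ for all $j\ge1$, the projection $\rho_1$ is affine, \eqref{dom} holds and $\sigma_U>0$. However, $\limsup_n n\Var(U_n(\rho))=\infty$.
\end{itemize}
\end{theorem}

Part (a) shows that the rate in Theorem \ref{thmA} is optimal. Parts (b) and (c) show that the rate in Theorem \ref{thmB} is optimal for \eqref{normal} and for \eqref{variance} separately, in the latter case even when \eqref{dom} is assumed.

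\section{Discussion}\label{dis}

The usual route to a central limit theorem for dependent U-statistics is to show that the Hoeffding remainder has second moment $o(1/n)$. By Theorem \ref{thmC}(c), that route cannot pass the rate $j^{-3}$. To reach $j^{-3/2}$ we average the kernel over a grid of mesh $1/n$. The Lipschitz condition controls the error made in doing so. The averaged statistic is essentially a multilinear form in a histogram, and a low moment of such a form can be bounded using only the laws of pairs. The resulting inequality, Lemma \ref{key}, uses neither association nor mixing.

Several ingredients come from earlier work. Bounding a difference of densities by covariances is the approach of \citet{Ro01} and \citet{GD18b}. The latter paper has a uniform bound with exponent $1/7$ in dimension four, whereas Lemma \ref{density} is an $L^2$ bound with exponent $1/3$ in every dimension. Lemma \ref{second} uses the device of isolating one index in a degenerate kernel, as in \citet{Yo76} and \citet{GD15,GD18b}. Superposing independent components that act on very different time scales is a familiar way to build counterexamples to central limit theorems. For an earlier counterexample under association, see \citet{He84}.

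Theorem \ref{thmC} concerns rates that are valid over the whole class (L); a particular sequence or kernel may need less. We have not determined the optimal rates for densities that are H\"older of order less than one, and we do not treat the estimation of $\sigma_U$.

\section{Proofs}\label{proofs}

For a random variable $Y$ and $q>0$ put $|Y|_q=(E|Y|^q)^{1/q}$. This is nondecreasing in $q$, and for $q<1$ it satisfies the triangle inequality up to a constant factor. The letter $C$ denotes constants that may depend on the dimension and on $k,m,L,A$, but not on $n$ or on the kernel. We write $(u\otimes v)(x,y)=u(x)v(y)$, and ``separated'' means $m$-separated.

\subsection{Auxiliary results}

\begin{lemma}[\citealp{Ne84}]\label{newman}
{\rm(a)} If $Y$ is an associated vector, $u\ll\tilde u$, $v\ll\tilde v$, and $\tilde u(Y),\tilde v(Y)$ are square integrable, then
\[
|\Cov(u(Y),v(Y))|\le\Cov(\tilde u(Y),\tilde v(Y)).
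\]
{\rm(b)} Let $\{X_n\}$ be a real stationary associated sequence. Suppose that $\varphi\ll\tilde\varphi$ and $\sum_{j\ge1}\Cov(\tilde\varphi(X_1),\tilde\varphi(X_j))<\infty$. Then the series
\[
\sigma^2(\varphi)=\Var(\varphi(X_1))+2\sum_{j\ge2}\Cov(\varphi(X_1),\varphi(X_j))
\]
converges absolutely. Moreover $S_n(\varphi)=n^{-1/2}\sum_{i\le n}(\varphi(X_i)-E\varphi(X_i))$ satisfies $ES_n(\varphi)^2\to\sigma^2(\varphi)$ and $S_n(\varphi)\law N(0,\sigma^2(\varphi))$.
\end{lemma}

Part (b) is Theorem 17 of that paper; the case $\sigma(\varphi)=0$ follows from Chebyshev's inequality.

Let $e_0=1$ and $e_r(x)=\sqrt2\cos(\pi rx)$, $r\ge1$, be the cosine basis of $L^2[0,1]$.

\begin{lemma}\label{density}
Let $Y=(Y_1,\dots,Y_d)$, and let $(Y_0,Y)$ be an associated vector in $[0,1]^{d+1}$ whose density is Lipschitz on the cube with constant $L$. Put
\[
D=f_{(Y_0,Y)}-f_{Y_0}\otimes f_Y,\qquad D_r(y)=\int_0^1D(x,y)e_r(x)\,dx,\qquad\Gamma=\sum_{s=1}^d\Cov(Y_0,Y_s).
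\]
Then for every integer $N\ge1$,
\begin{equation}\label{freq}
\sum_{r\le N}\|D_r\|^2\le CN\Gamma,\qquad\sum_{r\ge N}\|D_r\|^2\le CN^{-2}.
\end{equation}
Consequently $\|D\|\le C\Gamma^{1/3}$.
\end{lemma}

\begin{proof}
The density and its marginals are bounded by $1+(d+1)L$, so $D$ is Lipschitz with a constant $L'$ depending only on $d$ and $L$. Integration by parts gives
\[
\pi rD_r(y)=-\int_0^1\partial_xD(x,y)\sqrt2\sin(\pi rx)\,dx.
\]
Bessel's inequality yields the second bound in \eqref{freq}.

For the first bound, let $u(x,y)$ be continuous and continuously differentiable in $x$, with $|\partial_xu(x,y)-\partial_xu(x,y')|\le M\sum_s|y_s-y_s'|$. Then $\partial_xu(t,\cdot)\ll M\sum_sy_s$ for each $t$. Writing $u(x,y)=u(0,y)+\int_0^11\{x>t\}\partial_xu(t,y)\,dt$ and using Lemma \ref{newman}(a), we get
\begin{equation}\label{test}
\begin{split}
\langle D,u\rangle&=\int_0^1\Cov\big(1\{Y_0>t\},\partial_xu(t,Y)\big)\,dt\\
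&\le M\sum_s\int_0^1\Cov(1\{Y_0>t\},Y_s)\,dt=M\Gamma.
\end{split}
\end{equation}
Choose
\[
u(x,y)=\sum_{r<2N}\Big(1-\frac r{2N}\Big)e_r(x)D_r(y).
\]
The function $u(\cdot,y)-u(\cdot,y')$ is a Fej\'er mean of the even $2$-periodic extension of $D(\cdot,y)-D(\cdot,y')$. Its absolute value is therefore at most $L'\sum_s|y_s-y_s'|$. By Bernstein's inequality for trigonometric polynomials we may take $M=2\pi NL'$. Since $\langle D,u\rangle\ge\frac12\sum_{r\le N}\|D_r\|^2$, the first bound follows.

Thus $\|D\|^2\le C(N\Gamma+N^{-2})$. If $\Gamma>0$, take $N=\lceil\Gamma^{-1/3}\rceil$ and use $\Gamma\le d$. If $\Gamma=0$, let $N\to\infty$.
\end{proof}

The next lemma bounds a multilinear form in a random function by means of second moments alone.

\begin{lemma}\label{multi}
Let $g$ be a random element of a $d$-dimensional subspace of $L^2[0,1]$ with $E\|g\|^2<\infty$, and let $\Sigma=E(g\otimes g)$. Then $E\|g\|^2\le\sqrt d\,\|\Sigma\|$. For $p\ge2$ and $h\in L^2([0,1]^p)$,
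\[
\big|\langle h,g^{\otimes p}\rangle\big|_{2/p}\le2\|h\|\,\|\Sigma\|\,(E\|g\|^2)^{(p-2)/2}.
\]
\end{lemma}

\begin{proof}
Take an orthonormal basis $\psi_1,\dots,\psi_d$ of the subspace that diagonalizes $\Sigma$, with eigenvalues $\kappa_1\ge\dots\ge\kappa_d\ge0$. The variables $g_r=\langle g,\psi_r\rangle$ satisfy $Eg_r^2=\kappa_r$ and $Eg_rg_s=0$ for $r\ne s$. As $\|\Sigma\|^2=\sum_r\kappa_r^2$, the first assertion is the Cauchy--Schwarz inequality.

Put $h_{rs}=\iint h(x,y,\cdot)\psi_r(x)\psi_s(y)\,dx\,dy$. This is an element of $L^2([0,1]^{p-2})$, or a number if $p=2$, and $\sum_{r,s}\|h_{rs}\|^2\le\|h\|^2$. By orthogonality of the $g_s$ and the ordering of the eigenvalues,
\begin{align*}
E\Big\|\sum_rg_r\sum_{s\ge r}g_sh_{rs}\Big\|
&\le\sum_r\kappa_r^{1/2}\Big(\sum_{s\ge r}\kappa_s\|h_{rs}\|^2\Big)^{1/2}\\
&\le\sum_r\kappa_r\Big(\sum_s\|h_{rs}\|^2\Big)^{1/2}\le\|\Sigma\|\,\|h\|.
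\end{align*}
The terms with $s<r$ are bounded in the same way, with the roles of $r$ and $s$ exchanged. So $W=\sum_{r,s}g_rg_sh_{rs}$ satisfies $E\|W\|\le2\|\Sigma\|\|h\|$, which settles the case $p=2$. For $p>2$ we have $|\langle h,g^{\otimes p}\rangle|\le\|W\|\|g\|^{p-2}$, and H\"older's inequality gives
\[
E\big(\|W\|\|g\|^{p-2}\big)^{2/p}\le(E\|W\|)^{2/p}(E\|g\|^2)^{(p-2)/p}.\qedhere
\]
\end{proof}

\subsection{Proofs of main results}

We assume (L) until the proof of Theorem \ref{thmC}. By integrating out variables, $X_\bi$ has an $L$-Lipschitz density $f_\bi\le1+2kL$ for every separated tuple of length at most $2k$. Write $f$ for the density of $X_1$, and put $d_j=f_{(1,1+j)}-f\otimes f$ for $j\ge m$. Let $I_{n,p}$ be the set of separated tuples in $\{1,\dots,n\}^p$. For $p\le2k$ and $u\in L^2([0,1]^p)$,
\begin{equation}\label{basic}
n^p-|I_{n,p}|\le Cn^{p-1},\qquad|u(X_\bi)|_2\le C\|u\|\quad(\bi\in I_{n,p}).
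\end{equation}
For such $u$, and for symmetric $\rho\in L^2([0,1]^k)$, define
\[
T_n(u)=n^{-p}\sum_{\bi\in I_{n,p}}u(X_\bi),\qquad R_n(\rho)=T_n(\rho)-\theta-kT_n(h^{(1)}).
\]
The map $\rho\mapsto R_n(\rho)$ is linear. Since $f$ is bounded, $\|h^{(p)}\|\le C\|\rho\|$.

\begin{lemma}\label{reduce}
{\rm(a)} Under {\rm(K)}, $|U_n(\rho)-T_n(\rho)|_2=O(1/n)$.

{\rm(b)} For every symmetric $\rho\in L^2([0,1]^k)$,
\[
\Big|R_n(\rho)-\sum_{p=2}^k\binom kpT_n(h^{(p)})\Big|_2\le\frac{C\|\rho\|}n.
\]

{\rm(c)} If $\sum_j\gamma_j<\infty$ and $\rho$ is a symmetric polynomial, then $\sqrt n\,|R_n(\rho)|_2\to0$.
\end{lemma}

\begin{proof}
(a) The statistic $U_n(\rho)$ averages $\rho(X_\bi)$ over the $n^k(1+O(1/n))$ tuples with distinct entries. Only $O(n^{k-1})$ of these are not separated, and the summands are bounded in $L^2$.

(b) Insert into $T_n(\rho)$ the identity $\rho(x)=\sum_{S\subset\{1,\dots,k\}}h^{(|S|)}(x_S)$, which holds almost everywhere. A separated $p$-tuple placed in given positions has $n^{k-p}(1+O(1/n))$ extensions to an element of $I_{n,k}$, uniformly in the tuple. Now use \eqref{basic}.

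(c) Let $M_r=n^{-1}\sum_{i\le n}(X_i^r-EX_1^r)$, so that $|M_r|\le1$. The function $h^{(p)}$ is a linear combination of products $\prod_{s\le p}(x_s^{r_s}-EX_1^{r_s})$. Up to an error bounded by a constant times $1/n$, the variable $T_n(h^{(p)})$ is the same combination of the products $\prod_{s\le p}M_{r_s}$. By (b) it suffices to show that $nEM_r^4\to0$ for each $r$. Since $x^r\ll rx$ on $[0,1]$, Lemma \ref{newman}(b) shows that $\sqrt nM_r$ converges in law, with convergence of second moments. Hence $nM_r^2$ is uniformly integrable. The factor $M_r^2$ is bounded and tends to zero in probability, so $nEM_r^4\to0$.
\end{proof}

\begin{lemma}\label{key}
Let $\{X_n\}$ be any stationary sequence in $[0,1]$ satisfying {\rm(L)}, and put $\Delta_n=n^{-1/2}\sum_{j=m}^n\|d_j\|$. If $2\le p\le k$ and $h\in L^2([0,1]^p)$ is degenerate, then
\[
|T_n(h)|_{2/p}\le Cn^{-1/2}(1+\Delta_n)^{p/2}\|h\|.
\]
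\end{lemma}

\begin{proof}
Partition $[0,1]$ into $n$ intervals of equal length, and call products of these intervals cells. In each dimension, let $\Pi$ be the orthogonal projection that replaces a function by its average on each cell.

\emph{Step 1: the part finer than the grid.} Let $v=h-\Pi h$. The function $v\otimes v$ has integral zero on every cell of $[0,1]^{2p}$. If the concatenated tuple $(\bi,\bj)$ is separated, it follows that
\[
|Ev(X_\bi)v(X_\bj)|=|\langle v\otimes v,f_{(\bi,\bj)}-\Pi f_{(\bi,\bj)}\rangle|\le\frac{2pL}n\|v\|^2.
\]
By \eqref{basic} there are at most $Cn^{2p-1}$ other pairs $\bi,\bj\in I_{n,p}$, and each contributes at most $C\|v\|^2$. Hence
\begin{equation}\label{step1}
|T_n(h-\Pi h)|_2\le Cn^{-1/2}\|h\|.
\end{equation}

\emph{Step 2: passage to the histogram.} Let $\xi_i$ be $n$ times the indicator function of the interval containing $X_i$. Put $\hat f=n^{-1}\sum_{i\le n}\xi_i$ and $g=\hat f-f$. For every tuple, separated or not, $\Pi h(X_\bi)=\langle h,\xi_{i_1}\otimes\dots\otimes\xi_{i_p}\rangle$. Therefore
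\[
n^{-p}\sum_{\bi\in\{1,\dots,n\}^p}\Pi h(X_\bi)=\langle h,\hat f^{\otimes p}\rangle=\langle h,g^{\otimes p}\rangle,
\]
where the last equality holds because $h$ is degenerate.

We must remove the tuples that are not separated. Given such a tuple, join $r,s\in\{1,\dots,p\}$ when $|i_r-i_s|<m$. The resulting graph has $c\le p-1$ components, and at most $Cn^c$ tuples give $c$ components. One index from each component forms a separated tuple, so $X_\bi$ lies in any given cell with probability at most $Cn^{-c}$. As cells have volume $n^{-p}$, we get $E(\Pi h(X_\bi))^2\le Cn^{p-c}\|h\|^2$. Thus
\begin{equation}\label{step2}
\big|T_n(\Pi h)-\langle h,g^{\otimes p}\rangle\big|_2\le C\sum_{c=1}^{p-1}n^{c-p}\,n^{(p-c)/2}\|h\|\le Cn^{-1/2}\|h\|.
\end{equation}

\emph{Step 3: second moments of the histogram.} Since $E\xi_i=\Pi f$,
\[
\Sigma=E(g\otimes g)=n^{-2}\sum_{i,j\le n}\big(E(\xi_i\otimes\xi_j)-\Pi f\otimes\Pi f\big)+(\Pi f-f)^{\otimes2}.
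\]
The last term has norm at most $L^2n^{-2}$. If $|i-j|\ge m$, the summand is $\Pi d_{|i-j|}$, up to the order of the arguments, and its norm is at most $\|d_{|i-j|}\|$. There are at most $2mn$ other pairs. For such a pair let $\pi_{rs}$ be the probabilities that $(X_i,X_j)$ falls in the various cells. These sum to one and are at most $C/n$, so
\[
\|E(\xi_i\otimes\xi_j)\|^2=n^2\sum_{r,s}\pi_{rs}^2\le Cn.
\]
Altogether, $\|\Sigma\|\le Cn^{-1/2}(1+\Delta_n)$. The function $g$ lies in a fixed space of dimension at most $n+1$. Lemma \ref{multi} therefore gives first $E\|g\|^2\le C(1+\Delta_n)$, and then
\[
\big|\langle h,g^{\otimes p}\rangle\big|_{2/p}\le Cn^{-1/2}(1+\Delta_n)^{p/2}\|h\|.
\]
Combining this with \eqref{step1} and \eqref{step2} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmA} and Remark \ref{remNewman}}]
By Lemma \ref{density} and (C$_{3/2}$),
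\[
\sum_{j=m}^n\|d_j\|\le C\sum_{j\le n}\gamma_j^{1/3}\le C\sum_{r\le n}r^{-1/2}\le C\sqrt n.
\]
So $\Delta_n$ is bounded. In the setting of Remark \ref{remNewman}, we can take $u=D=d_j$ in \eqref{test}, with $M$ independent of $j$. Then $\|d_j\|^2\le M\gamma_j$, and $\Delta_n\le(M\sum_j\gamma_j)^{1/2}$ is again bounded.

In both cases Lemmas \ref{reduce}(b) and \ref{key} show that $\sqrt n\,|R_n(\rho)|_{2/k}\le C\|\rho\|$ for all symmetric $\rho\in L^2([0,1]^k)$ and all $n\ge k$. Let $w$ be a symmetric polynomial. Applying this bound to $\rho-w$, and Lemma \ref{reduce}(c) to $w$, we obtain
\[
\limsup_n\sqrt n\,|R_n(\rho)|_{2/k}\le C\|\rho-w\|.
\]
Symmetric polynomials are dense among symmetric square integrable functions, so the left side is zero. With Lemma \ref{reduce}(a) this proves \eqref{linear}. The remaining assertions follow from Lemma \ref{newman}(b) and Slutsky's theorem.
\end{proof}

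Theorem \ref{thmB} needs two more estimates, one for the linear part and one for the remainder.

\begin{lemma}\label{first}
Under {\rm(C$_3$)}, every $\varphi\in L^2[0,1]$ satisfies
\[
\sum_{j\ge0}|\Cov(\varphi(X_1),\varphi(X_{1+j}))|\le C\|\varphi\|^2.
\]
\end{lemma}

\begin{proof}
Each term with $j<m$ is at most $C\|\varphi\|^2$. For $s\ge0$ let $\varphi_s$ be the projection of $\varphi$ on the span of $\{e_r:2^s\le r<2^{s+1}\}$. For $j\ge m$ the function $d_j$ has Lebesgue integral zero in each argument, so
\[
\Cov(\varphi(X_1),\varphi(X_{1+j}))=\sum_{s,t\ge0}\langle d_j,\varphi_s\otimes\varphi_t\rangle.
\]
Apply \eqref{freq} to $(X_1,X_{1+j})$ and to $(X_{1+j},X_1)$. For $s\le t$ this gives
\[
|\langle d_j,\varphi_s\otimes\varphi_t\rangle|+|\langle d_j,\varphi_t\otimes\varphi_s\rangle|\le C\min\{(2^s\gamma_j)^{1/2},2^{-t}\}\,\|\varphi_s\|\|\varphi_t\|.
\]
Arrange the covariances in decreasing order and split the sum at $J=2^{(s+2t)/3}$. By (C$_3$),
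\[
\sum_{j\ge1}\min\{(2^s\gamma_j)^{1/2},2^{-t}\}\le J2^{-t}+C2^{s/2}\sum_{r>J}r^{-3/2}\le C2^{-(t-s)/3}.
\]
Finally, $\sum_{s,t}2^{-|t-s|/3}\|\varphi_s\|\|\varphi_t\|\le C\sum_s\|\varphi_s\|^2\le C\|\varphi\|^2$.
\end{proof}

\begin{lemma}\label{second}
Under {\rm(C$_3$)}, if $2\le p\le k$ and $h\in L^2([0,1]^p)$ is degenerate, then $ET_n(h)^2\le C\|h\|^2/n$.
\end{lemma}

\begin{proof}
Expand the square. As in Step 1 of Lemma \ref{key}, the pairs of tuples whose concatenation is not separated contribute at most $C\|h\|^2/n$.

Let $\bi\in I_{n,2p}$ and $1\le r\le2p$. If $X_{i_r}$ is replaced by a copy independent of the other variables, the expectation of $(h\otimes h)(X_\bi)$ becomes zero. We may therefore apply Lemma \ref{density} with $Y_0=X_{i_r}$ and choose the best $r$. This gives
\[
|E(h\otimes h)(X_\bi)|\le C\|h\|^2\,V(\bi),\qquad V(\bi)=\min_r\max_{s\ne r}\gamma_{|i_r-i_s|}^{1/3}\le1.
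\]
If $V(\bi)>t$, every $r$ belongs to a pair $\{r,s\}$ with $\gamma_{|i_r-i_s|}>t^3$. As $2p\ge4$, there are at least two distinct such pairs. By (C$_3$), each of them confines the corresponding difference of indices to at most $2A/t$ values. Whether or not the two pairs share an element, at most $Cn^{2p-2}t^{-2}$ tuples are possible. Hence
\[
n^{-2p}\sum_{\bi\in I_{n,2p}}V(\bi)\le\int_0^1\min\{1,C(nt)^{-2}\}\,dt\le\frac Cn.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmB}}]
Lemmas \ref{reduce}(b) and \ref{second} give $\sqrt n\,|R_n(\rho)|_2\le C\|\rho\|$ for every symmetric square integrable $\rho$. Polynomial approximation and Lemma \ref{reduce}(a),(c), used as in the proof of Theorem \ref{thmA}, show that \eqref{linear} holds in $L^2$. By Lemma \ref{first}, $\sum_j|\sigma_{1j}|<\infty$. Hence $ES_n(\rho_1)^2\to\sigma_U^2$, and \eqref{variance} follows.

For a polynomial $w$, Lemma \ref{newman}(b) gives $S_n(w)\law N(0,\sigma^2(w))$. Lemma \ref{first} gives
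\[
\sup_n|S_n(\rho_1)-S_n(w)|_2\le C\|\rho_1-w\|,\qquad\text{and so}\qquad|\sigma_U-\sigma(w)|\le C\|\rho_1-w\|.
\]
Thus $\limsup_n|Ee^{itS_n(\rho_1)}-e^{-t^2\sigma_U^2/2}|\le C|t|\,\|\rho_1-w\|$ for every real $t$. Letting $w\to\rho_1$ in $L^2$ shows that $S_n(\rho_1)\law N(0,\sigma_U^2)$. With \eqref{linear}, this proves \eqref{normal}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thmC}}]
We may assume $\lambda_j\le j^{1/4}$, so that the stated bounds make the covariances summable. We construct sequences in $[-1,2]$; the map $x\mapsto(x+1)/3$ carries them to $[0,1]$ and reduces the covariances. It suffices to treat $k=2$. Indeed, the kernel $\binom k2^{-1}\sum_{r<s}\rho(x_r,x_s)$ of degree $k$ has the same U-statistic as $\rho$, and its first projection is $(2/k)\rho_1+(1-2/k)\theta$.

\emph{Step 1: the construction.} Put $a=3/2$ in case (a), and $a=3$ in cases (b) and (c). For $l\ge1$ let
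\[
B_l=2^{2^l},\qquad n_l=(B_lN_l)^{3/a},\qquad\tau_l=l\,n_l.
\]
The positive integers $N_l$ are chosen successively, so large that $N_l\ge n_{l-1}$ for $l\ge2$ and
\[
l^aB_l^3\,(j/\tau_l)^ae^{-j/\tau_l}\le\lambda_j\quad\text{for all }j\ge1.
\]
This is possible because $\lambda_j\to\infty$, while $t^ae^{-t}$ is bounded on $(0,\infty)$ and tends to zero as $t\to0$. Since $\tau_l^a=l^aB_l^3N_l^3$, the last inequality says that
\begin{equation}\label{choice}
N_l^{-3}e^{-j/\tau_l}\le\lambda_jj^{-a}.
\end{equation}
Set
\[
(\delta_l,q_l)=\begin{cases}(2^{-l}N_l^{-1/2},\ 1/2)&\text{in cases (a) and (b)},\\ (2^{-l},\ 1/(2N_l))&\text{in case (c)}.\end{cases}
\]
Let $\nu_l$ give mass $q_l/2$ to each of $\pm\delta_l$ and mass $1-q_l$ to $0$. In all cases it has mean zero and variance $v_l=4^{-l}/(2N_l)$.

Let $\{Z_{l,i},i\ge1\}$, $l\ge1$, be independent stationary Markov chains. Chain $l$ has marginal law $\nu_l$. At each step it is redrawn from $\nu_l$ with probability $1/\tau_l$, and otherwise it keeps its value. Thus $EZ_{l,i}Z_{l,i+j}=v_l(1-1/\tau_l)^j$. Define
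\[
f(x)=\tfrac12\min\{1,1+x,2-x\}\,1_{[-1,2]}(x),\qquad\phi_l(x)=-\sin(2\pi N_lx)\,1_{[0,1]}(x).
\]
Then $f$ is a probability density with mean $1/2$. As the $N_l$ are distinct,
\begin{equation}\label{orth}
\int\phi_lf=0,\qquad\int\phi_l\phi_rf=\tfrac14\,1\{l=r\},\qquad\int x\phi_l(x)f(x)\,dx=\frac1{4\pi N_l}.
\end{equation}
Given all the chains, let the $X_i$ be independent, with $X_i$ having density
\[
f(x)\Big(1+\sum_lZ_{l,i}\phi_l(x)\Big).
\]
This is a probability density because $\sum_l\delta_l\le1$. The sequence $\{X_i\}$ is stationary with marginal density $f$. By \eqref{orth} and \eqref{choice}, for $j\ge1$,
\[
\gamma_j=\sum_l\frac{v_l(1-1/\tau_l)^j}{(4\pi N_l)^2}\le\sum_l4^{-l}N_l^{-3}e^{-j/\tau_l}\le\lambda_jj^{-a}.
\]

\emph{Step 2: association.} The conditional distribution function of $Z_{l,i+1}$ is nonincreasing in $Z_{l,i}$. Also $\int_{-\infty}^x\phi_lf\le0$ for all $x$, so the conditional distribution function of $X_i$ is nonincreasing in each $Z_{l,i}$. Suppose first that only finitely many chains are used. Successive quantile transforms then represent $(X_1,\dots,X_n)$ as a nondecreasing function of finitely many independent uniform variables. Such vectors are associated, and association is preserved under convergence in law \citep{EPW67}. The joint densities converge uniformly as the number of chains grows, so $\{X_i\}$ is associated.

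\emph{Step 3: regularity.} For distinct $i_1,\dots,i_d$ the density of $X_\bi$ is
\[
\prod_{s\le d}f(x_s)\cdot E\prod_{s\le d}G_s,\qquad G_s=1+\sum_lZ_{l,i_s}\phi_l(x_s)\in[0,2].
\]
Consider $E(Z_{l,i_1}\prod_{s\ge2}G_s)$. If the $l$th term is deleted from every $G_s$, the factors stay in $[0,2]$ and become independent of $Z_{l,i_1}$, so the expectation becomes zero. Deleting these terms one at a time gives
\[
\Big|E\Big(Z_{l,i_1}\prod_{s\ge2}G_s\Big)\Big|\le2^d\sum_{s\ge2}E|Z_{l,i_1}Z_{l,i_s}|\le d2^dv_l.
\]
The function $\phi_l$ is Lipschitz on $\mathbb R$ with constant $2\pi N_l$. Hence $E\prod_sG_s$ is Lipschitz in $x_1$, and likewise in every other variable, with constant at most $2\pi d2^d\sum_lN_lv_l\le\pi d2^d$. As $f$ is bounded and Lipschitz on $\mathbb R$, the joint densities have the required property.

The Fourier transform of $f$ is $O(t^{-2})$ and so is integrable. With $\omega=2\pi N_l$, the Fourier transform of $\phi_l=2f\phi_l$ has modulus
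\[
\frac{\omega|1-e^{it}|}{|t^2-\omega^2|}\le\frac\omega{|t|+\omega}\min\Big\{1,\frac2{\big||t|-\omega\big|}\Big\},
\]
whose integral is at most $C\log(1+N_l)$. Condition on the chains and use the inequalities of H\"older and Minkowski. The characteristic function of $X_\bi$ then has $L^1$ norm at most
\[
\Big(C+C\sum_l|Z_{l,1}|_d\log(1+N_l)\Big)^d.
\]
This is finite because $|Z_{l,1}|_d\le2^{-l}N_l^{-1/(2d)}$. So the sequence is regular.

\emph{Step 4: one chain dominates at sample size $n_l$.} Put
\[
M_{r,n}=\frac4n\sum_{i\le n}\phi_r(X_i)=\bar Z_{r,n}+\eta_{r,n},\qquad\bar Z_{r,n}=\frac1n\sum_{i\le n}Z_{r,i}.
\]
By \eqref{orth}, given the chains, $\eta_{r,n}$ has mean zero and variance at most $16/n$. Also $E\bar Z_{r,n}^2\le v_r\min\{1,2\tau_r/n\}$.

Take $n=n_l$ with $l\ge2$. For $r>l$ we have $v_r\le1/n_l\le1/(B_lN_l)$. For $r<l$,
\[
\frac{2v_r\tau_r}{n_l}\le\frac{n_r}{N_rn_l}\le\frac{n_{l-1}}{N_{l-1}n_l}.
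\]
The right side equals $B_l^{-1/2}N_l^{-1}$ if $a=3$, and is at most $N_l/n_l=B_l^{-2}N_l^{-1}$ if $a=3/2$. With $\epsilon_l=17B_l^{-1/2}N_l^{-1}$ we therefore have
\begin{equation}\label{small}
EM_{r,n_l}^2\le\epsilon_l\quad(r\ne l),\qquad E\eta_{l,n_l}^2\le\epsilon_l.
\end{equation}
The event $A_l=\{Z_{l,1}=\dots=Z_{l,n_l}\}$ satisfies $P(A_l\mid Z_{l,1})\ge1-1/l$.

In cases (a) and (b), the ratio $\epsilon_l/\delta_l^2=17\cdot4^lB_l^{-1/2}$ tends to zero faster than any geometric sequence. It follows that in these cases
\begin{equation}\label{zeta}
M_{l,n_l}/\delta_l\law\zeta,\qquad P(\zeta=0)=\tfrac12,\quad P(\zeta=1)=P(\zeta=-1)=\tfrac14.
\end{equation}

\emph{Step 5: the kernels.} For cases (a) and (c) take the continuous kernel
\[
\rho(x,y)=x+y+16\sum_r2^{-r}\phi_r(x)\phi_r(y).
\]
Here $\theta=1$ and $\rho_1(x)=x+1/2$. So \eqref{dom} holds and $\sigma_U^2\ge\Var(X_1)>0$. Adding the diagonal terms changes a U-statistic with a bounded kernel by $O(1/n)$, and the sample mean has variance $O(1/n)$. Hence
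\begin{equation}\label{Q}
|U_n(\rho)-\theta-Q_n|_2=O(n^{-1/2}),\qquad Q_n=\sum_r2^{-r}M_{r,n}^2.
\end{equation}

In case (a) let $s_l=2^{-l}\delta_l^2=8^{-l}/N_l$. Then $\epsilon_l/s_l\to0$ and $\sqrt{n_l}\,s_l=8^{-l}B_l\to\infty$. By \eqref{small}--\eqref{Q},
\[
(U_{n_l}(\rho)-\theta)/s_l\law\zeta^2.
\]
Thus $\sqrt n(U_n(\rho)-\theta)$ is not tight. The law of $\zeta^2$ is neither degenerate nor normal, so the convergence of types theorem excludes a standard normal limit under any centring and scaling. This proves (a).

In case (c) let $A_l'=A_l\cap\{Z_{l,1}\ne0\}$. For $l\ge2$ we have $P(A_l')\ge1/(4N_l)$. Conditioning on the chains gives $E(Q_{n_l}\mid A_l')\ge2^{-l}\delta_l^2=8^{-l}$. On the other hand, \eqref{small} and $N_l\ge B_{l-1}$ give $EQ_{n_l}\le v_l+\epsilon_l=o(8^{-l})$. For large $l$, therefore,
\[
n_l\Var(Q_{n_l})\ge n_lP(A_l')\big(E(Q_{n_l}\mid A_l')-EQ_{n_l}\big)^2\ge\frac{64^{-l}B_l}{16}\longrightarrow\infty.
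\]
With \eqref{Q} this proves (c).

In case (b) take the continuous kernel $\rho(x,y)=2\sum_r2^{-r}(\phi_r(x)+\phi_r(y))$. Then $\theta=0$ and $U_n(\rho)=\sum_r2^{-r}M_{r,n}$. Let $s_l=2^{-l}\delta_l$. Then $\epsilon_l/s_l^2\to0$ and $n_ls_l^2=16^{-l}B_l\to\infty$. By \eqref{small} and \eqref{zeta}, $U_{n_l}(\rho)/s_l\law\zeta$. We conclude as in case (a).
\end{proof}

\end{document}
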